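# Matroid Tasks and General Workers in Gig Platforms: Online Swap Rounding and a Tight Ratio of $1-\mathsf e^{-(1-1/\mathsf e)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study task-worker assignment in which every task has a monotone submodular utility and a matroid constraint. Every worker may serve any set of tasks from a downward-closed family over which linear functions can be maximized efficiently. We show that the best possible ratio is $\rho=1-\mathsf e^{-(1-1/\mathsf e)}\sim0.468$ in two settings. Offline, a randomized polynomial-time algorithm achieves $\rho-\epsilon$, and achieving $\rho+\epsilon$ is NP-hard. Online, under known i.i.d. arrivals over a long horizon, a polynomial-time algorithm achieves $\rho-\epsilon$, and no algorithm achieves $\rho+\epsilon$, even with unlimited computation. Both upper bounds use workers who choose one of several zones. For online workers that only have capacities, we show that $\rho$ is the exact gap of the configuration LP.

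The main tool is an online counterpart of swap rounding. Given a point $x$ in any matroid polytope, it accepts elements irrevocably under Poisson or random-order arrivals. For every submodular function, its output is worth at least an independent sample from $(1-\epsilon)(1-1/\mathsf e)x$.

## 1 Introduction

A gig platform must respect constraints on both sides of its market, and the workers assigned to one task are often partial substitutes. Xu [1] modeled this with a monotone submodular utility for each task and a capacity for each task and worker. For online arrivals and constant task capacities, that paper gave a $0.436$-competitive algorithm. It ended with two questions: can capacities be replaced by matroids, and can the gap between the upper and lower bounds for the benchmark LPs be closed? We treat the two together, and we also allow general constraints on workers. Two examples motivate the model.

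**Teams with quotas.** A review panel may take at most one member from each institution. A medical trial may impose nested quotas by region and site. A project may need its members to fill distinct roles. Each of these is a matroid constraint, and none is a single capacity.

**Workers who commit to a zone.** A courier chooses a district or a shift and can then serve only the tasks that belong to it. Such a constraint is in general not a matroid.

These examples lead to the following two models.

**OFFline Matroid-constrained Submodular Maximization** (OFF-MSM). We are given a simple bipartite graph $(I,J,E)$ of tasks $I$ and workers $J$. Let $E_\ell$ be the set of edges at vertex $\ell$. Task $i$ has a matroid $M_i$ on $E_i$ and a monotone submodular utility $g_i$ on $E_i$, with $g_i(\emptyset)=0$. Worker $j$ has a nonempty downward-closed family $\mathcal F_j\subseteq2^{E_j}$. An allocation $S\subseteq E$ is feasible if every $S\cap E_i$ is independent in $M_i$ and every $S\cap E_j$ belongs to $\mathcal F_j$. The goal is to maximize $g(S)=\sum_i g_i(S\cap E_i)$.

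**ONline Matroid-constrained Submodular Maximization** (ON-MSM). The same data are known in advance, but $J$ is now a set of worker types. In each of $T$ rounds one worker arrives, whose type is $j$ with probability $r_j/T$, independently of other rounds. The algorithm must at once, and irrevocably, add a set from $\mathcal F_j$ to $S$, keeping every $S\cap E_i$ independent. An edge counts only once, however often its type arrives.

A worker is *capacitated* if $\mathcal F_j$ consists of all sets of at most $b_j$ edges. It is a *zone worker* if $\mathcal F_j$ consists of all subsets of some explicitly listed sets, its zones. The models of [1] have capacitated workers and uniform matroids.

## 2 Preliminaries, Main Contributions, and Other Related Work

Throughout, let
$$c=1-1/\mathsf e\sim0.632,\qquad \rho=1-\mathsf e^{-c}\sim0.468 .$$
We use value oracles for the $g_i$, independence oracles for the $M_i$, and an oracle that maximizes a linear function over each $\mathcal F_j$. The last oracle is easy to implement for capacitated, matroid and zone workers. Our algorithms are randomized, use exact real arithmetic, and run in expected polynomial time.

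**Approximation and competitive ratios.** Offline, OPT is the maximum utility. Online, it is the expected utility of a clairvoyant who sees all $T$ arrivals before allocating. An algorithm has ratio $\alpha$ if its expected utility is at least $\alpha\cdot\mathrm{OPT}$ on every instance.

**Multilinear extension.** For a set function $f$, let $F_f(x)$ be its expected value on a set that contains each $e$ independently with probability $x_e$. If $f$ is submodular, the mixed second derivatives of $F_f$ are nonpositive. Hence $F_f$ is linear in each coordinate and convex along every direction $\mathbf 1_a-\mathbf 1_b$.

The usual way to enforce a matroid on a random set of offers is a contention resolution scheme [2]. The optimal schemes keep each offer with probability $c$, even in random order [5]. The example below shows that this guarantee alone cannot give a ratio above $c^2\sim0.399$.

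**Example 1.** Take $n$ elements, each offered independently with probability $x_e=1/n$, and let $f(S)=\min(1,|S|)$. The fractional benchmark has value $1$. A scheme that keeps all offers with probability $c$, and otherwise keeps none, has value tending to $c^2$. A scheme that flips a separate coin for each offer has value $F_f(cx)\to\rho$. The two schemes have the same marginals.

**Connections to existing models.** With free matroids and unit-capacity workers, our models become offline and online submodular welfare [4, 11]. With rank-one matroids, OFF-MSM becomes the separable assignment problem [12]. These problems lose a factor of $c$ for different reasons: overlap in the utilities in the first case, and collisions at the tasks in the second. Our results show that, when both are present, the map $u\mapsto1-\mathsf e^{-u}$ is applied twice.

**Glossary of Notations.**

| Symbol | Meaning |
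|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $P(M)$, $P(\mathcal F)$ | Convex hull of the indicator vectors of the independent sets of $M$, or of the members of $\mathcal F$ |
| $\bot$ | An empty slot, with $\mathbf 1_\bot=0$ |
| LP | Optimal value of the configuration LP in Section 4.1, which is at least OPT |
| $\mathsf e$ and $e$ | Base of the natural logarithm, and an edge or element |

**Main Contributions.** Our first result is a rounding theorem. For a matroid $M$ on $E$ and a point $x\in P(M)$, consider two arrival models.

- **(P)** Each element $e$ arrives according to an independent Poisson process of rate $x_e$ on $[0,1]$. Any arrival may be accepted.
- **(R)** The elements appear once each, in uniformly random order. Element $e$ turns out to be active independently with probability $x_e$. Only active elements may be accepted.

**Theorem 1** [Section 3]. *Let $M$ be any matroid, $x\in P(M)$, and $\epsilon\in(0,1)$. In each of the models (P) and (R), there is a polynomial-time online algorithm that irrevocably accepts an independent set $S$ satisfying*
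$$\mathbb E[f(S)]\ \ge\ F_f\big((1-\epsilon)\,c\,x\big)\qquad\text{for every submodular } f:2^E\to\mathbb R .$$
*The algorithm does not depend on $f$. In model (P), the set accepted by any time $\tau\le1$ satisfies the same inequality with $1-\mathsf e^{-\tau}$ in place of $c$.*

**Remarks on Theorem 1.** (1) Taking $f(S)=\pm\mathbf 1[e\in S]$ gives $\Pr[e\in S]=(1-\epsilon)cx_e$. The constant $c$ is optimal, because on a rank-one matroid with $n$ elements and $x_e=1/n$, the probability that anything can be accepted tends to $c$. (2) The classical guarantee for contention resolution is $c\cdot F_f(x)$, for nonnegative monotone $f$ [2]. Theorem 1 moves the factor $c$ inside $F_f$. This is stronger, since $F_f$ is concave along nonnegative directions. (3) The inequality is *submodular dominance* in the sense of Qiu and Singla [9]. Swap rounding [3] achieves it offline, when every element is available. To our knowledge, it was not known for contention resolution on general matroids at the optimal factor.

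**Theorem 2** [Section 4]. *For every $\epsilon>0$, a polynomial-time algorithm for OFF-MSM has expected utility at least $(\rho-\epsilon)\mathrm{LP}$.*

**Theorem 3** [Section 5]. *For every $\epsilon>0$, a polynomial-time algorithm for ON-MSM has expected utility at least $(\rho-\epsilon-3T^{-1/3})\mathrm{LP}$.*

**Theorem 4** [Section 6]. *For every $\epsilon>0$, the following hold, even for partition matroids and weighted coverage utilities.*

*(a) For all large $T$, no algorithm for ON-MSM with zone workers is $(\rho+\epsilon)$-competitive. This holds with unlimited computation, and even if tasks may later drop workers.*

*(b) It is NP-hard to approximate OFF-MSM with zone workers within $\rho+\epsilon$.*

*(c) For all large $T$, some instance of ON-MSM with one task and unit-capacity workers has $\mathrm{OPT}\le(\rho+\epsilon)\mathrm{LP}$.*

**Remarks on Theorems 2–4.** (1) For general workers, these results identify the offline approximation threshold and, as $T\to\infty$, the optimal competitive ratio. The two coincide. (2) For capacitated workers and matroid tasks, Theorems 3 and 4(c) identify the gap of the configuration LP as $T\to\infty$. They do not identify the optimal ratio against the clairvoyant in that special case. Offline, that case is a two-matroid problem, where local search already gives $1/2-\epsilon$ [13]. (3) Theorem 3 applies to the online submodular model of [1] with arbitrary task capacities. It also improves the ratio $0.399$ of Dickerson et al. [10] for a single submodular function on all matched edges (Section 5).

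**Main Techniques.** Swap rounding repeatedly replaces one element of a basis by another, which an irrevocable algorithm cannot do. However, only the *last* replacement in each position of the basis affects the outcome. We therefore simulate a swap process and decide, at each replacement, whether it will be the last one in its position. Last replacements are supplied by real arrivals, and all others by simulated elements. The rates can be chosen so that the set of finished positions is always independent of the basis. The accepted set is then an independent thinning of the basis, and convexity along swaps gives the result.

The underlying swap process is a variant of the offline Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [7], and our potential function extends theirs. The new step is to run such a process with irrevocable decisions. Lemma 2 has the form of an intertwining of Markov chains [22]. The passage from (P) to (R) uses exponential attenuation, as in [5] and, in history-dependent form, [18].

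For the upper bounds we combine Feige's partition systems [14] with collisions in a partition matroid. Indexing a worker's options by sets of types is borrowed from Esfandiari and Hajiaghayi [17].

**Other Related Work.** Random-order contention resolution with submodular objectives was developed by Adamczyk and Włodarczyk [6], who also use basis exchange maps. Adamczyk et al. [19] prove lower-tail bounds for that scheme, whose selection probability on one matroid is $1/2$. Aminian, Niazadeh and Nuti [20] give stationary online schemes with factor $1/2$ for weakly Rayleigh matroids. Submodular prophet inequalities under adversarial order are studied in [23, 24]. When no distribution is known, Abdi et al. [18] obtain the optimal ratio $1/\mathsf e$ for the monotone submodular matroid secretary problem. They too simulate an auxiliary process online, by a different method. Udwani and Wajc showed that $1-1/\mathsf e$ is optimal for known i.i.d. coverage welfare even with unlimited computation; see the accounts in [17, 18].

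## 3 Online Swap Rounding

### 3.1 Slots, Alignments, and the Algorithm

Let $k\ge1$ be the rank of $M$. Write $x=\mathbb E_{A\sim\lambda}[\mathbf 1_A]$, where $\lambda$ is a distribution on polynomially many independent sets. Such a decomposition can be computed in polynomial time [21].

A *state* is a vector $z\in(E\cup\{\bot\})^k$ whose entries other than $\bot$ are distinct and form an independent set $Z$. We call its coordinates *slots*.

**Lemma 1.** *Given a state $z$ and an independent set $A$, one can compute a vector $a=a(z,A)\in(E\cup\{\bot\})^k$ such that:*

1. *its entries other than $\bot$ list each element of $A$ exactly once;*
2. *for each slot $s$, replacing $z_s$ by $a_s$ gives a state;*
3. *if $z_s\in A$, then $a_s=z_s$.*

*Proof.* Add $2k$ free dummy elements to $M$ and truncate to rank $k$. Fill the empty slots of $z$ with dummies to obtain a basis $Z'$. Pad $A$ with different dummies to obtain a basis $A'$. By Brualdi's theorem [8], there is a bijection $h:Z'\to A'$ that fixes $Z'\cap A'$ and makes $Z'-b+h(b)$ a basis for every $b\in Z'$. It can be found by bipartite matching. Let $a_s$ be the image of the content of slot $s$, reading dummies as $\bot$. ∎

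We fix one such *alignment* for each pair $(z,A)$. To *refresh* slot $s$ means to draw $A\sim\lambda$ and set $z_s\leftarrow a_s(z,A)$. Define
$$p(t)=1-(1-\epsilon)\mathsf e^{-t},\qquad \gamma(t)=\frac{1-p(t)}{p(t)},$$
and note that $p'=1-p$.

> **Algorithm 1: Online swap rounding in model (P)** (ALG1)
>
> 1. Set every slot to $\bot$. Lock each slot independently with probability $\epsilon$.
> 2. During $t\in[0,1]$, handle three kinds of events.
>    - **Simulated refresh.** Each unlocked slot is refreshed at rate $\gamma(t)$. It stays unlocked.
>    - **Simulated lock.** At rate $1$, each unlocked slot $s$ draws $A\sim\lambda$. If $a_s(z,A)=\bot$, set $z_s\leftarrow\bot$ and lock $s$.
>    - **Real arrival of $e$.** Draw $A\sim\lambda$ conditioned on $e\in A$, and let $s$ be the slot with $a_s(z,A)=e$. If $s$ is unlocked, set $z_s\leftarrow e$, lock $s$, and **accept** $e$. Otherwise reject $e$.

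**Remarks on ALG1.** (i) Locked slots never change, and the accepted set consists exactly of the elements in locked slots. It is a subset of $Z$ and hence independent. By Lemma 1(3), no element is accepted twice. (ii) Since $\int_0^1\gamma=\ln(p(1)/\epsilon)$, the expected number of simulated events is at most $k(1+\ln(1/\epsilon))$. (iii) Measured on the time scale $p$, refreshes at rate $\gamma$ occur at rate $1/p$. A refresh at $p$ would be the last one before $1$ with probability $\exp(-\int_p^1du/u)=p$. A lock announces that this is the case.

### 3.2 Proof of Theorem 1 in Model (P)

Consider the chain without locks that starts with all slots empty and refreshes every slot at rate $\gamma(t)$. Let $\mu_t$ be its distribution at time $t$. The proof rests on two lemmas.

**Lemma 2.** *At every time $t$, the state of ALG1 has distribution $\mu_t$. Independently of the state, each slot is locked independently with probability $p(t)$.*

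**Lemma 3.** *For every submodular $f$ and every $\tau\in[0,1]$,*
$$\mathbb E_{z\sim\mu_\tau}\big[F_f(p(\tau)\mathbf 1_Z)\big]\ \ge\ F_f\big((p(\tau)-\epsilon)x\big).$$

By Lemma 2 and Remark (i), the left side of Lemma 3 is the expected value of $f$ on the set accepted by time $\tau$. Since $p(\tau)-\epsilon=(1-\epsilon)(1-\mathsf e^{-\tau})$, Theorem 1 follows in model (P). It remains to prove the lemmas.

*Proof of Lemma 2.* For $e\in E\cup\{\bot\}$, let $\kappa(z,s,e)=\Pr_{A\sim\lambda}[a_s(z,A)=e]$. A real arrival locks an unlocked slot $s$ with content $e\in E$ at rate
$$x_e\cdot\Pr[a_s(z,A)=e\mid e\in A]=\kappa(z,s,e).$$
A simulated lock does so with content $\bot$ at rate $\kappa(z,s,\bot)$. Thus an unlocked slot is refreshed and locked at rate $1$, and it is refreshed without being locked at rate $\gamma$.

Let $R_s$ be the transition matrix of a refresh of slot $s$. For a set $\Lambda$ of slots, let $\pi_t^\Lambda(z)$ be the probability that at time $t$ the state is $z$ and the locked set is $\Lambda$. Regarding $\pi^\Lambda$ as a row vector, the forward equation is
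$$\frac{d}{dt}\pi^\Lambda=\sum_{s\notin\Lambda}\Big(\gamma\,\pi^\Lambda R_s-(1+\gamma)\pi^\Lambda\Big)+\sum_{s\in\Lambda}\pi^{\Lambda-s}R_s .\tag{1}$$

We check that $\pi^\Lambda=\beta^\Lambda\mu$ solves (1), where $\beta^\Lambda=p^{|\Lambda|}(1-p)^{k-|\Lambda|}$. For $s\in\Lambda$ we have $\beta^{\Lambda-s}=\gamma\beta^\Lambda$. So the right side of (1) becomes
$$\beta^\Lambda\Big(\gamma\sum_{s=1}^k\mu R_s-(k-|\Lambda|)(1+\gamma)\mu\Big).\tag{2}$$
For the left side, we have
$$\frac{d}{dt}\beta^\Lambda=\beta^\Lambda\big(\gamma|\Lambda|-(k-|\Lambda|)\big),\qquad \frac{d}{dt}\mu=\gamma\sum_{s=1}^k\mu R_s-k\gamma\mu .$$
The product rule again gives (2). The initial conditions agree because $p(0)=\epsilon$. Finally, (1) is a finite linear system with continuous coefficients, so its solution is unique. ∎

*Proof of Lemma 3.* Write $F=F_f$. For $t\le\tau$, define
$$y_t(z)=p(t)\mathbf 1_Z+\big(p(\tau)-p(t)\big)x\in[0,1]^E,\qquad \psi(t)=\mathbb E_{z\sim\mu_t}\big[F(y_t(z))\big].$$
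The two sides of the lemma are $\psi(\tau)$ and $\psi(0)$, so it suffices to show that $\psi'\ge0$.

Abbreviate $y=y_t(z)$ and $d_s=\mathbf 1_{a_s(z,A)}-\mathbf 1_{z_s}$. A refresh of slot $s$ moves $y$ to $y+p\,d_s$. Hence
$$\psi'(t)=\mathbb E_z\Big[(1-p)\,\nabla F(y)\cdot(\mathbf 1_Z-x)+\gamma\sum_{s}\mathbb E_A\big[F(y+p\,d_s)-F(y)\big]\Big].\tag{3}$$
Each $d_s$ is zero, a signed unit vector, or a difference of two unit vectors. So $F$ is convex on the segment from $y$ to $y+p\,d_s$, which gives
$$F(y+p\,d_s)-F(y)\ge p\,\nabla F(y)\cdot d_s .$$
By Lemma 1(1), $\sum_sd_s=\mathbf 1_A-\mathbf 1_Z$, whose expectation over $A$ is $x-\mathbf 1_Z$. Since $\gamma p=1-p$, the second term in (3) is at least $(1-p)\nabla F(y)\cdot(x-\mathbf 1_Z)$. This cancels the first term. ∎

### 3.3 Proof of Theorem 1 in Model (R)

Draw $|E|$ independent uniform times in $[0,1]$, sort them, and assign them to the elements in order of appearance. Each element then has an independent uniform time. Run the simulated events of ALG1 on this clock.

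Let $\alpha_e(t)$ be the probability that ALG1, in its configuration just before time $t$, would accept an arrival of $e$. Put
$$h_e(t)=x_e\int_0^t\alpha_e(u)\,du .$$
The function $\alpha_e$ is piecewise constant and can be computed from the past. If $e$ appears at time $t$ and is active, pass it to ALG1 as a real arrival with probability $\mathsf e^{-h_e(t)}$. Otherwise reject it.

We claim that the trajectory has the same distribution as in model (P). Here a trajectory consists of the initial locks, the simulated events, and the acceptances with their times and slots. Rejections change nothing and are not recorded.

Fix a trajectory. It determines every function $\alpha_e$, and $\alpha_e$ vanishes once $e$ is accepted. The sources of randomness are independent: one for the initial locks and simulated events, and one for the arrivals and coins of each element. The trajectory occurs exactly when every source, run against it, produces what it prescribes. Its density is therefore a product with one factor per source.

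The factor of the first source is the same in both models. For an element $e$ there are two cases.

- *The trajectory never accepts $e$.* The factor is $\mathsf e^{-h_e(1)}$ in model (P). In model (R) it is $1-\int_0^1x_e\alpha_e(t)\mathsf e^{-h_e(t)}dt=\mathsf e^{-h_e(1)}$.
- *The trajectory accepts $e$ at time $t$, into slot $s$, from state $z$.* The factor is $\mathsf e^{-h_e(t)}\kappa(z,s,e)$ in model (P). In model (R) it is $x_e\cdot\mathsf e^{-h_e(t)}\cdot\kappa(z,s,e)/x_e$, which is the same.

The densities agree, so the guarantee carries over. ∎

## 4 OFFline Matroid-constrained Submodular Maximization (OFF-MSM)

### 4.1 A Benchmark LP for Both Models

In the offline model, set $r_j=1$ for all $j$. Delete every edge that belongs to no feasible allocation. In the following LP, $S$ ranges over the independent sets of $M_i$.
$$\begin{aligned}\max\quad&\sum_i\sum_S g_i(S)\,w_{i,S}\\ \text{s.t.}\quad&\sum_Sw_{i,S}=1,\qquad w_{i,S}\ge0&&\forall i\in I,\\ &x_e=\sum_{S\ni e}w_{i,S}&&\forall i\in I,\ e\in E_i,\\ &x|_{E_j}\in r_jP(\mathcal F_j)&&\forall j\in J.\end{aligned}$$
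For capacitated workers and uniform matroids, this is the configuration LP of [1].

**Lemma 4.** *In both models, $\mathrm{OPT}\le\mathrm{LP}$.*

*Proof.* Let $w_{i,S}$ be the probability that the optimum gives $S$ to task $i$. Only the last constraint needs checking, and offline it is immediate. Online, attribute each matched edge to one arrival that serves it. The edges attributed to an arrival of type $j$ form a member of $\mathcal F_j$. Each round therefore contributes to $x|_{E_j}$ a vector in $(r_j/T)P(\mathcal F_j)$. Sum over the $T$ rounds. ∎

The feasible vectors $x$ form the polytope
$$Q=\{x:\ x|_{E_i}\in P(M_i)\ \forall i,\quad x|_{E_j}\in r_jP(\mathcal F_j)\ \forall j\}.$$
By the equivalence of separation and optimization [21], we can maximize linear functions over $Q$. We can also write any point of $P(\mathcal F_j)$ as a convex combination of members of $\mathcal F_j$.

We do not solve the LP itself. We use continuous greedy [4], stopped early, in the following form. The standard proof is in Appendix A.

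**Lemma 5.** *For $\beta\in(0,1]$ and $\delta>0$, a polynomial-time algorithm finds a random $x\in Q$ with $\mathbb E[F_g(\beta x)]\ge(1-\mathsf e^{-\beta}-\delta)\mathrm{LP}$.*

### 4.2 A Sampling Algorithm and the Proof of Theorem 2

> **Algorithm 2: An algorithm for OFF-MSM** (ALG2)
>
> 1. Compute $x$ by Lemma 5, with $\beta=(1-\epsilon/2)c$ and $\delta=\epsilon/2$.
> 2. Each worker $j$ independently draws a set $D_j\in\mathcal F_j$ with marginals $x|_{E_j}$. Call its edges active.
> 3. Each task $i$ orders $E_i$ at random and applies Theorem 1 in model (R) to $(M_i,x|_{E_i})$, with parameter $\epsilon/2$. Match the accepted edges.

*Proof of Theorem 2.* The output is feasible, because each task accepts an independent set and each $\mathcal F_j$ is downward-closed. Condition on $x$. The edges of one task belong to different workers, so they are active independently. By Theorem 1, task $i$ has expected utility at least $F_{g_i}(\beta x|_{E_i})$. These quantities sum to $F_g(\beta x)$. Now apply Lemma 5 and the inequality $1-\mathsf e^{-\beta}\ge\rho-(c-\beta)$. ∎

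## 5 ONline Matroid-constrained Submodular Maximization (ON-MSM)

Assume $T\ge2$, since otherwise Theorem 3 is trivial. Let $\tau=1-T^{-1/3}$ and $\beta=(1-\epsilon/2)(1-\mathsf e^{-\tau})$.

> **Algorithm 3: An algorithm for ON-MSM** (ALG3)
>
> **Offline Phase.** Compute $x$ by Lemma 5, with this $\beta$ and $\delta=\epsilon/2$. Each task $i$ starts a copy of ALG1 on $(M_i,x|_{E_i})$, with parameter $\epsilon/2$. Sample a Poisson clock of rate $T$.
>
> **Online Phase.** When the $n$-th worker arrives, let $j$ be its type and $t$ the $n$-th tick of the clock.
>
> 1. If $t>\tau$, reject the worker. Otherwise, advance all copies of ALG1 to time $t$.
> 2. Draw $D\in\mathcal F_j$ with marginals $x|_{E_j}/r_j$.
> 3. Present each edge of $D$ to its task as a real arrival. Match the accepted edges.

*Proof of Theorem 3.* Feasibility follows as before. First consider an ideal run with an unlimited supply of i.i.d. workers, one for each tick up to time $\tau$. Let $S$ be its output.

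Fix $x$ and a task $i$. Each tick presents at most one edge to $i$, and it presents $e=(i,j)$ with probability $(r_j/T)(x_e/r_j)=x_e/T$. By Poisson splitting, the edges of $E_i$ arrive as independent Poisson processes of rates $x_e$. Theorem 1 and Lemma 5 give
$$\mathbb E[g(S)]\ge\mathbb E[F_g(\beta x)]\ge(\rho-\epsilon-T^{-1/3})\,\mathrm{LP},$$
where we used $c-\beta\le\epsilon/2+T^{-1/3}$.

Let $N\sim\mathrm{Pois}(\tau T)$ be the number of ticks by time $\tau$. The real run equals the ideal run unless $N>T$. Given $N=n$, split the workers into $\lceil n/T\rceil$ blocks of size at most $T$. The edges of $S$ served by one block are a feasible allocation for that block. Subadditivity of $g$ therefore gives $\mathbb E[g(S)\mid N=n]\le\lceil n/T\rceil\,\mathrm{OPT}$. Hence
$$\mathbb E\big[g(S)\mathbf 1[N>T]\big]\le\frac{2\,\mathrm{OPT}}{T}\,\mathbb E\big[N\mathbf 1[N>T]\big]\le2\,\mathrm{OPT}\cdot\Pr[N\ge T]\le2T^{-1/3}\,\mathrm{LP}.$$
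The last step uses Chebyshev's inequality and Lemma 4. Subtracting this loss proves the theorem. ∎

**Remark on ALG3.** The proof allows parallel edges, provided that each member of $\mathcal F_j$ contains at most one edge of each task. In particular, suppose that workers have unit capacity and that there is one monotone submodular function and one matroid on the set of all edges. Regard all edges as belonging to a single task. Theorem 3 then gives the ratio $\rho-\epsilon-3T^{-1/3}$, which covers the model of [10].

## 6 Matching Upper Bounds

### 6.1 A Gadget

Fix integers $k,m,n$ and $\eta\in(0,1)$. An *identity* is a pair $(a,q)\in[k]\times[m]$, with *part* $a$ and *group* $q$. The features are the points $u\in[k]^m$, each of weight $k^{-m}$. Identity $(a,q)$ covers the features with $u_q=a$. Thus the $k$ identities of one group cover weight $1$, while $\ell$ identities from distinct groups cover weight $1-(1-1/k)^\ell$.

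A gadget has a set $V$ of workers and a set of *signals*. Each signal $\sigma$ comes with a set $V_\sigma\subseteq V$ of exactly $n$ workers. Consider the following experiment.

1. Give every worker in $V$ an independent uniform identity.
2. Call $\sigma$ *balanced* if every identity is held by at least $(1-\eta)n/(km)$ workers of $V_\sigma$.
3. Independently for each balanced $\sigma$, choose a uniform group $q$. For each $a\in[k]$, choose a uniform worker of $V_\sigma$ with identity $(a,q)$. These $k$ workers form the *team* of $\sigma$. An unbalanced signal has an empty team.

Create one task for each outcome of the experiment, adjacent to all of $V$. The task may take at most one worker from each part. Its utility is the weight covered by the identities of its workers, multiplied by the probability of the outcome. The total utility is thus an expectation over a random task, and it never exceeds $1$.

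For $v\in V_\sigma$, let $D(v,\sigma)$ be the set of edges joining $v$ to the tasks in which $v$ belongs to the team of $\sigma$.

**Lemma 6.** *For every $\delta>0$, there are $k,m,\eta$ such that every gadget with sufficiently large $n$ has the following properties.*

*(i) For each signal $\sigma$, the edges $\bigcup_{v\in V_\sigma}D(v,\sigma)$ respect the task matroids and have utility at least $1-\delta$.*

*(ii) Let $v_1,\dots,v_\ell$ be distinct workers with $\ell\le n$. Let $\sigma_1,\dots,\sigma_\ell$ be distinct signals with $v_t\in V_{\sigma_t}$. Every subset of $\bigcup_tD(v_t,\sigma_t)$ that respects the task matroids has utility at most $\rho+\delta$.*

*Proof.* In (i), each task receives the team of $\sigma$, which covers everything when $\sigma$ is balanced. For fixed $k,m,\eta$, the probability of being balanced tends to $1$ as $n\to\infty$.

For (ii), condition on the identities. The events that $v_t$ is in the team of $\sigma_t$ are independent, because the signals are distinct. Each has probability at most
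$$\theta=\frac1m\cdot\frac{km}{(1-\eta)n}=\frac{k}{(1-\eta)n},$$
which is below $1$ for large $n$. We may therefore enlarge the set of workers available to the random task to a set $X$ that contains each $v_t$ independently with probability exactly $\theta$. This set is independent of the identities.

The probability that two members of $X$ share a group is at most $(n\theta)^2/(2m)$. If none do, the task covers weight at most $1-(1-1/k)^Y$, where $Y$ is the number of parts represented in $X$. Also $\mathbb E[Y]\le k(1-(1-\theta/k)^n)$. By Jensen's inequality, the utility is at most
$$1-\Big(1-\frac1k\Big)^{k\left(1-(1-\theta/k)^n\right)}+\frac{k^2}{2(1-\eta)^2m}.\tag{4}$$
As $n\to\infty$, we have $(1-\theta/k)^n\to\mathsf e^{-1/(1-\eta)}$. Choose $k$ large and $\eta$ small, then $m$ large, and finally $n$ large. This makes (4) at most $\rho+\delta$. ∎

### 6.2 Proof of Theorem 4

Throughout, $\delta$ is a sufficiently small multiple of $\epsilon$.

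*Proof of (a).* Take one gadget with $n=T$ and $V=[L]$, where $L$ is very large. The worker types are the members of $V$, and they are equally likely. The signals are all the $n$-subsets $\sigma$ of $V$, with $V_\sigma=\sigma$. The zones of type $v$ are the sets $D(v,\sigma)$ with $v\in\sigma$.

With probability at least $1-n^2/L$, the arriving types are distinct and so form a signal. The clairvoyant uses that signal for every worker. Lemma 6(i) gives $\mathrm{OPT}\ge(1-n^2/L)(1-\delta)$.

Now consider any online algorithm. In round $t$ it sees a type $v_t$ and matches edges inside some zone $D(v_t,\sigma_t)$. The type $v_t$ is uniform and independent of the earlier choices. So, except with probability $n^3/L$, no $v_t$ belongs to an earlier signal $\sigma_{t'}$. In that case the workers are distinct. So are the signals, since $v_t\in\sigma_t\setminus\sigma_{t'}$ for $t'<t$.

Lemma 6(ii) then bounds the final utility by $\rho+\delta$, whichever workers the tasks retain. The expected utility is at most $\rho+\delta+n^3/L$. Taking $L$ large completes the proof. ∎

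*Proof of (b).* We use the following form of Label Cover, which goes back to Feige [14]; see [15, 16].

> For all $n\ge2$ and $\delta>0$, there is a constant $R$ for which the following problem is NP-hard. The input is an $n$-uniform hypergraph, a label set $[L]$, and a map $\pi_{h,v}:[L]\to[R]$ for each hyperedge $h$ and vertex $v\in h$. In the *yes* case, some labeling of the vertices makes all $n$ projected labels equal on every hyperedge. In the *no* case, under every labeling, at most a $\delta$ fraction of the hyperedges have two equal projected labels.

The workers are the vertices. For each hyperedge $h$, build a gadget with $V=h$, signal set $[R]$, and $V_\sigma=h$ for all $\sigma$. Denote its edge sets by $D_h(v,\sigma)$. Each gadget has constant size. Worker $v$ has one zone for each label $l$, namely $\bigcup_{h\ni v}D_h(v,\pi_{h,v}(l))$.

In the yes case, Lemma 6(i) gives utility at least $1-\delta$ in every gadget. In the no case, take any feasible allocation, and label each worker by a zone that contains its edges. Lemma 6(ii) applies to all but a $\delta$ fraction of the gadgets. The average utility per gadget is therefore at most $\rho+2\delta$. ∎

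*Proof of (c).* Take one task, and one unit-capacity worker type of rate $1/m$ for each of the $km$ identities. An isolated type has the remaining rate $T-k$. The task has the coverage utility and partition matroid described above.

Giving LP weight $1/m$ to each complete group shows that $\mathrm{LP}=1$. Each round brings a worker of uniform identity with probability $k/T$. The computation leading to (4), with $n=T$ and $\eta=0$, now gives $\mathrm{OPT}\le\rho+\delta$. ∎

**Remark on task capacities.** Set $k=3$ in the gadget and replace the partition matroid by a capacity of $3$. The bound in Lemma 6(ii) becomes, in the limit,
$$\mathbb E\Big[1-(2/3)^{\min(\mathrm{Pois}(3),\,3)}\Big]=\frac{19-67\mathsf e^{-3}}{27}\sim0.580 .$$
So parts (a) and (b) hold with this constant for capacitated coverage tasks and zone workers. It is exactly the competitive ratio that Xu [1] proves for capacitated coverage tasks and capacitated workers.

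## 7 Conclusions and Future Work

We have shown that contention resolution on any matroid can dominate independent sampling at the optimal factor $1-1/\mathsf e$, up to $\epsilon$, under Poisson or random-order arrivals. For matroid tasks and general workers, this gives the exact offline threshold and the exact competitive ratio over a long horizon.

Three questions remain. First, what is the optimal ratio against the clairvoyant when workers only have capacities? By Theorem 4(c), beating $\rho$ for matroid tasks requires a benchmark stronger than the configuration LP. Second, does Theorem 1 hold under adversarial order with the factor $1/2$? Third, can the ratio $\rho$ be attained in random order when each worker draws its type from its own distribution?

## Appendix A: Proof of Lemma 5

Write $F=F_g$. For $e=(i,j)$, let $u_e=\min(1,r_j)$ and $g_e=g(\{e\})$. Every $v\in Q$ satisfies $v_e\le u_e$. Using $e$ alone with probability $u_e$ is feasible for the LP, so
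$$W:=\sum_eu_eg_e\le|E|\cdot\mathrm{LP}.$$

Let $(w^*,x^*)$ be an optimal LP solution. Let $O$ be the random allocation in which each task draws its set from $w^*$. For $y\in[0,1]^E$, let $B$ be an independent sample from $y$, drawn independently of $O$. Submodularity and monotonicity give
$$x^*\cdot\nabla F(y)\ge\mathbb E\sum_{e\in O}\big(g(B+e)-g(B)\big)\ge\mathbb E\big[g(O\cup B)-g(B)\big]\ge\mathrm{LP}-F(y).$$

Start from $y=0$ and take $K$ steps of size $h=\beta/K$. In each step, estimate every $\partial_eF(y)$ by sampling, to within $\xi g_e$. Choose $v\in Q$ that maximizes the estimated linear function, and replace $y$ by $y+hv$. The sampled marginals lie in $[0,g_e]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\delta/2$.

On that event, $v\cdot\nabla F(y)\ge\mathrm{LP}-F(y)-2\xi W$. During one step, $\partial_eF$ changes by at most $h|E|g_e$. Hence
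$$\mathrm{LP}-F(y+hv)\le(1-h)\big(\mathrm{LP}-F(y)\big)+h\,(2\xi+h|E|)\,W .$$
After $K$ steps,
$$F(y)\ge(1-\mathsf e^{-\beta})\,\mathrm{LP}-(2\xi+h|E|)\,|E|\cdot\mathrm{LP}.$$
Choose $\xi=\delta/(8|E|)$ and $K=\lceil4|E|^2/\delta\rceil$, so that the error term is at most $(\delta/2)\mathrm{LP}$. The point $x=y/\beta$ is an average of points of $Q$, so it lies in $Q$. Accounting for the failure probability $\delta/2$ proves the lemma. ∎
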